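\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\newcommand{\real}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\OB}{\mathcal{OB}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[1]{\left\langle{#1}\right\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{Common Conjugate Directions and Sharp Thresholds for the Off-Diagonal Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when $N$ real symmetric $n\times n$ matrices have $p$ linearly independent common conjugate directions, that is, when their off-diagonal cost function has a zero of full rank.
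Choosing the directions one at a time requires $n$ to be about $N(p-1)$. We show that the true threshold is half as large.
If $N+1$ is a power of two, then orthonormal common conjugate directions exist for all data if and only if $n\geq (N+1)(p-1)/2+1$.
For arbitrary $N$, the threshold is $N(p-1)/2+O_p(\log N)$.
For the Gaussian data used to test Riemannian conjugate gradient methods and $p=o(n^{1/3})$, we locate the threshold to within a bounded number of matrices. For $p\geq4$, it is followed by a phase in which the optimal value is still zero but every minimizer is rank deficient.
\end{abstract}

\section{Introduction}
This paper concerns the off-diagonal cost function, which measures how far a matrix $X\in\real^{n\times p}$ is from making $X^\top C_1X,\ldots,X^\top C_NX$ diagonal. In \cite{cardoso1996}, Cardoso and Souloumiac minimized it over orthogonal matrices by Jacobi rotations. In \cite{absil2006}, Absil and Gallivan minimized it over the oblique manifold, where the columns need only have unit length. Li and Zhang \cite{li2007} addressed the tendency of nonorthogonal methods to produce singular solutions. Most work in this area, such as that of He and Kressner \cite{he2024}, is aimed at matrices that are close to being jointly diagonalizable. Sakai and Iiduka \cite[Section 4.5]{sakai2020} made a different choice when testing their hybrid Riemannian conjugate gradient methods. They took $p<n$ and independent Gaussian matrices, so that no solution is planted in the data. This raises the question of what the optimal solutions are. The cost vanishes exactly when the columns of $X$ are conjugate directions for every $C_i$. Thus, we ask how many independent conjugate directions $N$ unrelated matrices have in common.

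The closest results come from topology. In \cite{rattray1954}, Rattray extended the spectral theorem from a symmetric bilinear form to a continuous function that is symmetric and odd in each argument. Blagojevi\'c and Karasev \cite{blagojevic2012} considered several such functions and orthonormal $p$-frames. They gave sufficient conditions in terms of mod 2 cohomology, with refinements for small frames. The basic obstruction is the class
\begin{align*}
\prod_{a<b}(z_a+z_b)^{N+1}\in\mathbb{F}_2[z_1,\ldots,z_p]/(z_1^n,\ldots,z_p^n).
\end{align*}
When $N+1$ is a power of two, this class vanishes unless $n>(N+1)(p-1)$, in which case the directions can simply be chosen one at a time. The case $p=2$ is the classical problem of nonsingular bilinear maps, studied by Hopf \cite{hopf1940}. Building on Astey's use of complex cobordism \cite{astey1980}, Davis \cite{davis1984} proved a nonimmersion theorem that settles this case up to a logarithmic term. He later applied the method to longer products of projective spaces \cite{davis2018}. On the probabilistic side, Subag \cite{subag2023} used second moments to show that large systems of independent Gaussian polynomials have real solutions.

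In this paper, we show that the count of equations and unknowns gives the right threshold for every $p$. We prove this exactly when $N+1$ is a power of two (Theorem \ref{thm:exact}). For example, any three real symmetric matrices of order $2p-1$ have commuting compressions to some subspace of dimension $p$, and $2p-1$ cannot be lowered. For all $N$, we prove it up to a logarithmic term (Theorem \ref{thm:all}), which extends Davis's estimate from pairs of vectors to $p$-frames. For Gaussian data, we prove it up to a bounded number of matrices and describe what happens beyond the threshold (Theorem \ref{thm:gauss}). To our knowledge, these thresholds were not known for general $p$. As an application, we show that with probability greater than $0.91$, every optimal solution of the $10\times5$ test problem in \cite{sakai2020} has rank at most three.

The remaining sections are arranged as follows. Section \ref{sec:cost} introduces the problem and derives necessary conditions. Section \ref{sec:main} proves the two existence theorems for arbitrary data. Section \ref{sec:gauss} treats Gaussian data. Section \ref{sec:conclude} summarizes the results and lists what remains open.

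\section{The Off-Diagonal Cost Function}\label{sec:cost}
We first fix the notation. Throughout, $N\geq1$ and $2\leq p\leq n$. Let $\mathcal{S}^n$ be the space of real symmetric $n\times n$ matrices with the Frobenius inner product. Let $\mathcal{S}^p_0\subset\mathcal{S}^p$ consist of the matrices with zero diagonal, and let $\off:\mathcal{S}^p\to\mathcal{S}^p_0$ be the orthogonal projection. We write $x_1,\ldots,x_p$ for the columns of $X\in\real^{n\times p}$. The oblique and Stiefel manifolds are
\begin{align*}
\OB(n,p)&:=\{X:\norm{x_1}=\cdots=\norm{x_p}=1\},\\
\St(p,n)&:=\{X:X^\top X=I_p\}\subset\OB(n,p).
\end{align*}
Their dimensions are $p(n-1)$ and $p(n-1)-\binom p2$, respectively.

\begin{problem}[\cite{absil2006,sakai2020}]\label{pbl:off}
Given $C=(C_1,\ldots,C_N)\in(\mathcal{S}^n)^N$,
\begin{align*}
\textrm{minimize}&\quad f_C(X)=\sum_{i=1}^N\norm{\off(X^\top C_iX)}_F^2,\\
\textrm{subject to}&\quad X\in\OB(n,p).
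\end{align*}
\end{problem}

\begin{definition}[Common conjugate directions]
A zero of $f_C$ is a matrix $X\in\OB(n,p)$ such that $x_a^\top C_ix_b=0$ for all $i$ and all $a\neq b$. Its columns are called common conjugate directions. We denote by $n^*(N,p)$ the least $n$ such that $f_C$ has a zero in $\St(p,n)$ for every $C\in(\mathcal{S}^n)^N$.
\end{definition}

By restriction to a subspace, such zeros exist for all $n\geq n^*(N,p)$. If the columns are chosen in order, then the last one must satisfy $(N+1)(p-1)$ homogeneous linear equations. Hence
\begin{align}\label{eq:greedy}
n^*(N,p)\leq(N+1)(p-1)+1.
\end{align}

The oblique manifold also admits degenerate zeros. We call a unit vector $x$ \emph{isotropic} if $x^\top C_ix=0$ for all $i$. For such an $x$, the matrix $(x,\ldots,x)$ is a zero of rank one. A standard dimension count restricts both kinds of zeros.

\begin{proposition}\label{prop:generic}
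The following hold for Lebesgue-almost every $C$.
\begin{itemize}
\item[(i)] If $f_C$ has a zero of rank $p$, then $N(p-1)\leq2(n-1)$.
\item[(ii)] If $f_C$ has a zero in $\St(p,n)$, then $(N+1)(p-1)\leq2(n-1)$.
\item[(iii)] If $f_C$ has a zero of rank $r<p$, then $N\leq n-1$ and
\begin{align}\label{eq:rank}
N\left\{\binom r2+1\right\}\leq r(n-2)+1.
\end{align}
\end{itemize}
\end{proposition}

\begin{proof}
Let $M$ be a manifold of $n\times r$ matrices of rank $r$. For $X\in M$, the linear map $C_i\mapsto X^\top C_iX$ is onto $\mathcal{S}^r$. Fix $e$ positions on or above the diagonal. The pairs $(X,C)$ for which all $X^\top C_iX$ vanish at these positions form a submanifold of codimension $Ne$ in $M\times(\mathcal{S}^n)^N$. If $Ne>\dim M$, its projection to $(\mathcal{S}^n)^N$ has measure zero. Taking $r=p$ and $e=\binom p2$ gives (i) and (ii).

Now suppose that a zero has rank $r<p$. Some column, say $x_1$, is a linear combination of the others. Since $x_1$ is conjugate to each of them, it is isotropic. The count with $M=\mathbb{S}^{n-1}$ and $e=1$ gives $N\leq n-1$. After renumbering the other columns, $x_1,\ldots,x_r$ are independent. Subtracting multiples of $x_1$ from $x_2,\ldots,x_r$ and normalizing preserves conjugacy, so we may take them orthogonal to $x_1$. Such $r$-tuples form a manifold of dimension $r(n-2)+1$, and the count with $e=\binom r2+1$ gives \eqref{eq:rank}.
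\end{proof}

In particular,
\begin{align}\label{eq:lower}
n^*(N,p)\geq\frac{(N+1)(p-1)}2+1,
\end{align}
which is about half of \eqref{eq:greedy}. The count alone does not prove existence, since a real polynomial system may have no solution even when it has more unknowns than equations.

\section{Common Conjugate Directions and Their Existence Analysis}\label{sec:main}
\subsection{Exact threshold when $N+1$ is a power of two}
We use the following form of the invariance of mod 2 intersection numbers.

\begin{theorem}[see {\cite[Chapter 5]{hirsch1976}}]\label{thm:parity}
Consider a smooth real vector bundle of rank $d$ over a closed manifold of dimension $d$. If some smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero.
\end{theorem}

Our first theorem says that \eqref{eq:lower} is attained. For $N=1$, it is the spectral theorem.

\begin{theorem}\label{thm:exact}
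If $N+1$ is a power of two, then, for every $p\geq2$,
\begin{align*}
n^*(N,p)=\frac{(N+1)(p-1)}2+1.
\end{align*}
\end{theorem}

The plan is to exhibit one instance whose zeros can be listed. We use the moment matrices of a discrete measure, for which the zeros turn out to correspond to partitions of the support into equal blocks. The zeros must be counted up to both the signs and the order of the columns, since the ordered count is always even.

\begin{proof}
Put $N=2k-1$ and $n=k(p-1)+1$. By \eqref{eq:lower}, it suffices to find a zero in $\St(p,n)$ for every $C$. The group $W$ of signed $p\times p$ permutation matrices acts freely on $\St(p,n)$ from the right. The map
\begin{align*}
\Phi_C(X):=\big(\off(X^\top C_iX)\big)_{i=1}^N\in(\mathcal{S}^p_0)^N
\end{align*}
satisfies $\Phi_C(Xw)=w^\top\Phi_C(X)w$ componentwise for $w\in W$. It therefore defines a section of a vector bundle over $\St(p,n)/W$, and this bundle does not depend on $C$. Its rank and the dimension of its base both equal $(2k-1)\binom p2$.

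First, we construct the special instance. Let $\mathcal{P}_j$ be the space of real polynomials of degree at most $j$, regarded as functions on $\Omega:=\{1,\ldots,pk\}$. Give $\real^\Omega$ the standard inner product. The subspace $\mathcal{P}_{k(p-1)}$ has dimension $n$, and we identify it isometrically with $\real^n$. Define $C_i$ by
\begin{align*}
x^\top C_iy:=\sum_{s\in\Omega}s^ix(s)y(s)\qquad(i=1,\ldots,2k-1).
\end{align*}
Unit vectors $x_1,\ldots,x_p$ form a zero in $\St(p,n)$ if and only if
\begin{align}\label{eq:moment}
\sum_{s\in\Omega}q(s)x_a(s)x_b(s)=0\qquad(q\in\mathcal{P}_{2k-1},\ a\neq b).
\end{align}

Next, we solve \eqref{eq:moment}. Let $B_a\subset\Omega$ be the support of $x_a$. Since $x_a$ has at most $k(p-1)$ roots, $|B_a|\geq k$. By interpolation,
\begin{align}\label{eq:dim}
\dim(\mathcal{P}_jx_a)=\min\{j+1,|B_a|\}.
\end{align}
Thus, each $U_a:=\mathcal{P}_{k-1}x_a$ has dimension $k$. These $p$ subspaces are mutually orthogonal by \eqref{eq:moment}, so their sum is $\real^\Omega$. Moreover, \eqref{eq:moment} shows that $\mathcal{P}_kx_a$ is orthogonal to $U_b$ for every $b\neq a$. Hence $\mathcal{P}_kx_a\subset U_a$, and \eqref{eq:dim} forces $|B_a|=k$. It follows that $U_a=\real^{B_a}$ and that $B_1,\ldots,B_p$ partition $\Omega$. The polynomial $x_a$ is then a multiple of $\prod_{u\in\Omega\setminus B_a}(s-u)$, so $B_a$ determines it up to sign. Conversely, every partition into blocks of size $k$ gives a solution of \eqref{eq:moment}. The number of zeros in $\St(p,n)/W$ is therefore
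\begin{align*}
\frac{(pk)!}{p!\,(k!)^p}=\prod_{j=1}^p\binom{jk-1}{k-1}.
\end{align*}
Since $k$ is a power of two, the last $\log_2k$ binary digits of $jk-1$ are ones. By Lucas's theorem, every factor is odd.

Finally, we check nondegeneracy. Let $(\xi_1,\ldots,\xi_p)$ be a tangent vector to $\St(p,n)$ in the kernel of $\mathrm{D}\Phi_C$ at a zero. Then $\ip{\xi_a,x_a}=0$ and
\begin{align*}
\sum_{s\in\Omega}q(s)\{\xi_a(s)x_b(s)+x_a(s)\xi_b(s)\}=0\qquad(q\in\mathcal{P}_{2k-1},\ a\neq b).
\end{align*}
The function in braces is supported on the $2k$ points of $B_a\cup B_b$, where $q$ can take arbitrary values. It therefore vanishes. Restricting it to $B_b$ shows that $\xi_a=0$ on $B_b$. Thus, $\xi_a\in\mathcal{P}_{k(p-1)}$ vanishes outside $B_a$ and is a multiple of $x_a$, which gives $\xi_a=0$. Theorem \ref{thm:parity} now completes the proof.
\end{proof}

\subsection{Threshold for an arbitrary number of matrices}
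For other values of $N$, we need an obstruction that survives when the count is even. We use the Morava $E$-theory of height $p$ at the prime $2$. This is a multiplicative, complex oriented, $2$-periodic cohomology theory $E^*$. Its coefficient ring $E^0$ is a complete regular local ring of characteristic zero whose residue field has characteristic two. Complex vector bundles have Euler classes, which we place in degree zero, and Gysin sequences. The Euler class of a tensor product of line bundles is given by a formal group law $F$.

Let $Y_0:=(\real\mathrm{P}^\infty)^p$, let $L_a$ be the complexified tautological line bundle of the $a$-th factor, and let $z_a\in A:=E^0(Y_0)$ be its Euler class. We quote the following facts.

\begin{theorem}[{Hopkins--Kuhn--Ravenel \cite[Sections 5--6]{hkr2000}, Drinfeld \cite[Proposition 4.3]{drinfeld1974}; see also \cite{strickland1997}}]\label{thm:E}
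\mbox{}
\begin{itemize}
\item[(i)] We have $E^1(Y_0)=0$ and $A=E^0[[z_1,\ldots,z_p]]/([2]_F(z_1),\ldots,[2]_F(z_p))$. This ring is finite and free over $E^0$, and $A\otimes_{E^0}\mathrm{Frac}(E^0)$ is a finite product of fields.
\item[(ii)] The ring $D$ of full level-$2$ structures on $F$ is a quotient of $A$. It is finite and flat over $E^0$. It is a regular local ring of dimension $p$, and its maximal ideal $\mathfrak{m}$ is generated by the images of $z_1,\ldots,z_p$.
\end{itemize}
\end{theorem}

In particular, $2$ is a nonzero element of $\mathfrak{m}$. We can now state the second theorem.

\begin{theorem}\label{thm:all}
For every $p\geq2$, there is a constant $\kappa_p$ such that, for all $N\geq1$,
\begin{align*}
\frac{(N+1)(p-1)}2+1\leq n^*(N,p)\leq\frac{N(p-1)}2+\kappa_p\log_2(2N).
\end{align*}
\end{theorem}

We sketch the argument before giving the details. As in the work of Astey and Davis for $p=2$ \cite{astey1980,davis1984}, the absence of a zero forces an Euler class to vanish. Here, that class is a unit times a power of
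\begin{align*}
V:=\prod_{a<b}(z_a-z_b).
\end{align*}
There are two difficulties for general $p$. The first is that the cohomology of a long product of projective spaces is complicated. Lemma \ref{lem:transfer} moves the question into $D$, at a cost independent of the dimension. The second is that many coefficients of the power of $V$ contribute. Lemma \ref{lem:coeff} shows that the central one is less divisible by $2$ than all the nearby ones, so they cannot cancel it.

\begin{lemma}\label{lem:transfer}
There is a nonzero $\theta\in D$, depending only on $p$, with the following property. If $m\geq1$ and $y\in A$ restricts to zero on $(\real\mathrm{P}^{2m-1})^p$, then $\theta y\in(z_1^m,\ldots,z_p^m)D$.
\end{lemma}

\begin{proof}
Let $\mathfrak{q}$ be the kernel of $A\to D$. It is a prime ideal, and $\mathfrak{q}\cap E^0=0$ by flatness. Hence $A_\mathfrak{q}$ is a local ring of $A\otimes_{E^0}\mathrm{Frac}(E^0)$, so it is a field and $\mathfrak{q}A_\mathfrak{q}=0$. Since $\mathfrak{q}$ is finitely generated, there is $\Delta\in A\setminus\mathfrak{q}$ with $\Delta\mathfrak{q}=0$. Put $I_j:=(z_1^m,\ldots,z_j^m)\subset A$. The sequence $z_1^m,\ldots,z_p^m$ is regular in $D$, and therefore
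\begin{align}\label{eq:regular}
z_{j+1}^my\in I_j\ \Longrightarrow\ y\in I_j+\mathfrak{q}\ \Longrightarrow\ \Delta y\in I_j.
\end{align}

Let $Y_j:=(\real\mathrm{P}^{2m-1})^j\times(\real\mathrm{P}^\infty)^{p-j}$, $M_j:=E^0(Y_j)$, and $M_j':=E^1(Y_j)$. Up to homotopy, $Y_{j+1}\to Y_j$ is the sphere bundle of $L_{j+1}^{\oplus m}$. With $\zeta:=z_{j+1}^m$, its Gysin sequence is the exact sequence of $A$-modules
\begin{align*}
M_j\xrightarrow{\zeta}M_j\to M_{j+1}\to M_j'\xrightarrow{\zeta}M_j'\to M_{j+1}'\to M_j\xrightarrow{\zeta}M_j.
\end{align*}
In particular, restriction induces maps $\phi_j:A/I_j\to M_j$. Define $e_0:=0$ and $e_{j+1}:=3e_j+1$. We claim that $\Delta^{e_j}$ annihilates $\ker\phi_j$, $\operatorname{coker}\phi_j$, and $M_j'$. This holds for $j=0$ by Theorem \ref{thm:E}. Assume it for $j$ and put $\delta:=\Delta^{e_j}$.
\begin{itemize}
\item If $y\in A$ maps to zero in $M_{j+1}$, then $\phi_j(y)=\zeta w$ for some $w\in M_j$. Write $\delta w=\phi_j(y')$. Then $\phi_j(\delta y-\zeta y')=0$, so $\delta^2y\in I_{j+1}$.
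\item If $w\in M_{j+1}$, then $\delta w$ maps to zero in $M_j'$ and thus comes from $M_j$. Hence $\delta^2w$ comes from $A$.
\item Suppose that $w\in M_j$ and $\zeta w=0$. Write $\delta w=\phi_j(y)$. Then $\zeta\delta y\in I_j$, so $\Delta\delta y\in I_j$ by \eqref{eq:regular}, and $\Delta\delta^2w=0$. Since $\delta M_j'=0$, exactness gives $\Delta\delta^3M_{j+1}'=0$.
\end{itemize}
This proves the claim. Take $\theta$ to be the image of $\Delta^{e_p}$ in $D$.
\end{proof}

Let $v$ be the $2$-adic valuation, let $\sigma(k)$ be the sum of the binary digits of $k$, and put $\one:=(1,\ldots,1)$. For $k\geq1$, set $d:=k(p-1)$ and expand
\begin{align*}
V^{2k}=\sum_\mu c_\mu z^{d\one+\mu}\in\mathbb{Z}[z_1,\ldots,z_p],
\end{align*}
where $\mu$ runs over the integer vectors with sum zero. Dyson's constant term identity (see \cite{good1970}) states that $c_0=\pm(pk)!/(k!)^p$. Legendre's formula $v(j!)=j-\sigma(j)$ then gives
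\begin{align}\label{eq:dyson}
v(c_0)=p\sigma(k)-\sigma(pk)\leq p\sigma(k).
\end{align}

\begin{lemma}\label{lem:coeff}
Let $t$ be a power of two and let $k$ be a positive multiple of $4t$. If $\mu\neq0$ and $\max_a\mu_a\leq t$, then $v(c_\mu)>v(c_0)$.
\end{lemma}

\begin{proof}
Let $\mathcal{B}$ be the set of integer vectors with sum zero and all entries at most $t$. Put $\nu:=\min_{\lambda\in\mathcal{B}}v(c_\lambda)$, which is finite because $c_0\neq0$. Take $\mu\in\mathcal{B}\setminus\{0\}$ and an index $a$ with $1\leq\mu_a\leq t$. Differentiation gives
\begin{align}\label{eq:loop}
\left(z_a\frac{\partial}{\partial z_a}-d\right)V^{2k}=k\sum_{b\neq a}H_b,\qquad H_b:=\frac{z_a+z_b}{z_a-z_b}V^{2k}.
\end{align}
Fix $b$ and write the polynomial $H_b$ as $\sum_\lambda h_\lambda z^{d\one+\lambda}$. Let $\epsilon$ be the vector with entries $1$ at $a$, $-1$ at $b$, and $0$ elsewhere. Comparing coefficients in $(z_a-z_b)H_b=(z_a+z_b)V^{2k}$ yields
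\begin{align}\label{eq:telescope}
h_\lambda-h_{\lambda+\epsilon}=c_\lambda+c_{\lambda+\epsilon}.
\end{align}
Let $\mu'$ be $\mu$ with the entries $a$ and $b$ exchanged. Since $H_b$ is antisymmetric in $z_a$ and $z_b$, we have $h_{\mu'}=-h_\mu$. All lattice points on the segment from $\mu$ to $\mu'$ lie in $\mathcal{B}$. Summing \eqref{eq:telescope} along this segment shows that $2^\nu$ divides $2h_\mu$. By \eqref{eq:loop}, $2^\nu k$ therefore divides $2\mu_ac_\mu$, so
\begin{align*}
v(c_\mu)\geq\nu+v(k)-1-v(\mu_a)\geq\nu+1.
\end{align*}
Thus, the minimum $\nu$ is attained only at $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The lower bound is \eqref{eq:lower}. For nonzero $y\in D$, let $\ord y$ be the largest $r$ with $y\in\mathfrak{m}^r$. This is finite, and it is additive on products because $D$ is regular. Let $t$ be the least power of two such that
\begin{align*}
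t\geq\ord\theta+p\,(\ord2)\log_2(2N),
\end{align*}
and put
\begin{align*}
k:=4t\left\lceil\frac{N+1}{16t}\right\rceil,\qquad d:=k(p-1),\qquad m:=d+t+1.
\end{align*}
Then $4k\geq N+1$. The ceiling is at most $N$, so $\sigma(k)\leq\log_2(2N)$, and \eqref{eq:dyson} gives
\begin{align}\label{eq:order}
r:=\ord(\theta c_0)\leq t.
\end{align}
Furthermore,
\begin{align*}
2m\leq(p-1)\left(\frac{N+1}2+8t\right)+2t+2\leq\frac{N(p-1)}2+\kappa_p\log_2(2N)
\end{align*}
for some $\kappa_p$ depending only on $p$. It remains to show that $n^*(N,p)\leq2m$.

Suppose that some $C\in(\mathcal{S}^{2m})^N$ has no zero in $\St(p,2m)$. Put $C_0:=I_{2m}$, and put $C_i:=0$ for $N<i<4k$. The map
\begin{align*}
(\mathbb{S}^{2m-1})^p\ni(x_1,\ldots,x_p)\mapsto\big(x_a^\top C_ix_b\big)_{a<b,\ 0\leq i<4k}
\end{align*}
has no zero and is equivariant under sign changes of the columns. As a real bundle, $L_a\otimes L_b^{-1}$ is the sum of two copies of the tensor product of the real tautological bundles. The map therefore defines a nowhere vanishing section of
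\begin{align*}
\bigoplus_{a<b}(L_a\otimes L_b^{-1})^{\oplus2k}
\end{align*}
over $(\real\mathrm{P}^{2m-1})^p$, and the Euler class $\prod_{a<b}(z_a-_Fz_b)^{2k}$ vanishes there. The power series $z_a-_Fz_b$ vanishes at $z_a=z_b$ and has linear part $z_a-z_b$, so it is a unit times $z_a-z_b$. Lemma \ref{lem:transfer} now gives
\begin{align*}
\theta V^{2k}\in I:=(z_1^m,\ldots,z_p^m)D.
\end{align*}

The terms of $V^{2k}$ with $\max_a\mu_a>t$ already lie in $I$. By Lemma \ref{lem:coeff}, the remaining terms give
\begin{align}\label{eq:inideal}
\theta c_0\left(z^{d\one}+2G(z)\right)\in I,
\end{align}
where $G$ is homogeneous of degree $pd$ and its coefficients are rationals with odd denominators. By \eqref{eq:order}, we can write $\theta c_0=\sum_{|\gamma|=r}u_\gamma z^\gamma$ with $u_\gamma\in D$, and at least one $u_\gamma$ is a unit. Fix such a $\gamma$. Its entries are at most $t$, so we can multiply \eqref{eq:inideal} by $z^{t\one-\gamma}$.

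Every monomial of degree at least $p(m-1)$, other than $z^{(m-1)\one}$, lies in $I$. Since $2\in\mathfrak{m}$, the part of the product that contains $2G$ lies in $\mathfrak{m}^{p(m-1)+1}\subset I$. In the other part, only the term with our chosen $\gamma$ remains modulo $I$. We conclude that
\begin{align*}
u_\gamma(z_1\cdots z_p)^{m-1}\in I.
\end{align*}
However, $z_1,\ldots,z_p$ is a regular sequence in the local ring $D$, so $(I:(z_1\cdots z_p)^{m-1})=\mathfrak{m}$. This is impossible because $u_\gamma$ is a unit.
\end{proof}

Neither existence proof uses the bilinearity of the given data. Theorem \ref{thm:exact} therefore remains true when each $x^\top C_iy$ is replaced by a continuous function on $\mathbb{S}^{n-1}\times\mathbb{S}^{n-1}$ that is symmetric and odd in each argument, which is the setting of \cite{blagojevic2012,rattray1954}. Theorem \ref{thm:all} remains true for such functions even without symmetry.

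\section{Gaussian Test Problems}\label{sec:gauss}
This section considers the data of \cite{sakai2020}, namely $C_i=(B_i+B_i^\top)/2$, where all entries of $B_1,\ldots,B_N\in\real^{n\times n}$ are independent standard normal variables. Equivalently, the $C_i$ are independent standard Gaussian vectors in $\mathcal{S}^n$.

\subsection{The three phases}
We use the following standard form of the second moment method.

\begin{lemma}\label{lem:second}
Let $\Psi_1,\ldots,\Psi_N$ be independent copies of a continuous centered Gaussian field $\Psi:M\to\real^e$ on a compact manifold with a probability measure $\omega$. Put $K=K(X,Y):=\mathbb{E}[\Psi(X)\Psi(Y)^\top]$, and suppose that $K(X,X)=I_e$ for all $X$. Then the fields have a common zero with probability at least $1/J$, where
\begin{align*}
J:=\iint\det(I_e-K^\top K)^{-N/2}\,d\omega(X)\,d\omega(Y).
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $J<\infty$. For $\varepsilon>0$, put
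\begin{align*}
Z_\varepsilon:=(1+\varepsilon^{-1})^{eN/2}\int\exp\Big(-\frac1{2\varepsilon}\sum_{i}\norm{\Psi_i(X)}^2\Big)\,d\omega(X).
\end{align*}
Gaussian integration gives $\mathbb{E}Z_\varepsilon=1$ and
\begin{align*}
\mathbb{E}Z_\varepsilon^2=\iint\det\big(I_e-(1+\varepsilon)^{-2}K^\top K\big)^{-N/2}\,d\omega\,d\omega\leq J.
\end{align*}
Let $\mathcal{E}$ be the event that a common zero exists. Outside $\mathcal{E}$, compactness gives $Z_\varepsilon\to0$ as $\varepsilon\to0$. Uniform integrability and the Cauchy--Schwarz inequality then yield $1=\lim_{\varepsilon\to0}\mathbb{E}[Z_\varepsilon1_\mathcal{E}]\leq\sqrt{J\,\mathbb{P}(\mathcal{E})}$.
\end{proof}

\begin{theorem}\label{thm:gauss}
Let $n\geq12p$, and let $C$ be Gaussian as above.
\begin{itemize}
\item[(i)] If $N(p-1)\leq2(n-1)-4p$, then $f_C$ has a zero in $\St(p,n)$ with probability at least $\exp(-3p^3/n)$.
\item[(ii)] If $N(p-1)>2(n-1)$, then $f_C$ almost surely has no zero of rank $p$. If, in addition, $N\leq n-3$, then with probability at least $\exp(-3/n)$ the optimal value of Problem \ref{pbl:off} is zero and every optimal solution has a rank $r<p$ satisfying \eqref{eq:rank}.
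\item[(iii)] If $p\geq3$ and $N\geq n$, then the optimal value is almost surely positive.
\end{itemize}
\end{theorem}

When $p^3/n\to0$, the probability of a zero of full rank thus falls from $1-o(1)$ to $0$ over an interval of values of $N$ of length $4p/(p-1)\leq8$. The main point of the proof is that all $\binom p2$ equations for a given $i$ involve the same matrix $C_i$, so they are not independent fields. We control their correlations by the determinant inequality \eqref{eq:det}, whose exponent matches the dimension count.

\begin{proof}
Apply Lemma \ref{lem:second} to $\Psi_i(X):=\off(X^\top C_iX)\in\mathcal{S}^p_0$, with the uniform measure on $\St(p,n)$. Put $Q:=X^\top Y$ and $S:=Q^\top Q$. For $U,U'\in\mathcal{S}^p_0$,
\begin{align*}
\mathbb{E}[\ip{\Psi(X),U}\ip{\Psi(Y),U'}]=\ip{XUX^\top,YU'Y^\top}=\ip{U,QU'Q^\top}.
\end{align*}
Hence $KU=\off(QUQ^\top)$, and $K(X,X)$ is the identity. For almost every $(X,Y)$, the matrix $T:=I_p-S^2$ is positive definite. We claim that
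\begin{align}\label{eq:det}
\det(I-K^\top K)\geq(\det T)^{(p-1)/2}.
\end{align}
Diagonalizing $S$ and applying $2s_as_b\leq s_a^2+s_b^2$ to its eigenvalues gives
\begin{align*}
\norm{KU}_F^2\leq\tr(USUS)\leq\tr(U^2S^2).
\end{align*}
Let $\{U_j\}$ be an orthonormal eigenbasis of $K^\top K$ in $\mathcal{S}^p_0$. Each $U_j^2$ is positive semidefinite with trace one. By the concavity of the logarithm,
\begin{align*}
\log\det(I-K^\top K)\geq\sum_j\log\tr(U_j^2T)\geq\sum_j\tr(U_j^2\log T).
\end{align*}
The sum $\sum_jU_j^2$ does not depend on the orthonormal basis, and the coordinate basis shows that it equals $\frac{p-1}2I_p$. This proves \eqref{eq:det}.

The matrix $Q$ is distributed as a $p\times p$ corner of a uniformly random orthogonal matrix. Its density is proportional to $\det(I_p-S)^\alpha$ on $\{\norm{Q}_2<1\}$, where $\alpha:=(n-2p-1)/2$ (see \cite[Chapter 7]{eaton1989}). The hypothesis of (i) says that $N(p-1)/4\leq\alpha$. Hence
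\begin{align}\label{eq:J}
J\leq\mathbb{E}\det(I_p-S^2)^{-\alpha}
\leq\frac{\int_{\real^{p\times p}}\det(I_p+S)^{-\alpha}\,dQ}{\int_{\norm{Q}_2<1}\det(I_p-S)^{\alpha}\,dQ}.
\end{align}
The numerator and denominator are the normalizing integrals of the matrix $t$ and inverted $t$ distributions (see \cite[Chapter 4]{gupta2000}). They equal, respectively,
\begin{align*}
\pi^{p^2/2}\prod_{j=0}^{p-1}\frac{\Gamma(y_j)}{\Gamma(y_j+\frac p2)}
\quad\textrm{and}\quad
\pi^{p^2/2}\prod_{j=0}^{p-1}\frac{\Gamma(y_j+p+\frac12)}{\Gamma(y_j+p+\frac12+\frac p2)},
\end{align*}
where $y_j:=\alpha-(p+j)/2\geq(n-4p)/2$. The logarithm of their ratio is a sum of $p$ second differences of $\log\Gamma$ with steps $p/2$ and $p+1/2$. Since $(\log\Gamma)''(y)\leq1/(y-1)$ for $y>1$, we obtain
\begin{align}\label{eq:logJ}
\log J\leq\frac{p^2(2p+1)}{2(n-4p-2)}\leq\frac{3p^3}n.
\end{align}
This proves (i).

Next, apply Lemma \ref{lem:second} to $\Psi_i(x):=x^\top C_ix$ on $\mathbb{S}^{n-1}$. Here, $K=q^2$ with $q:=x^\top y$. An isotropic vector therefore exists with probability at least $1/J_1$, where
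\begin{align}\label{eq:iso}
J_1:=\frac{\int_0^1(1-q^4)^{-N/2}(1-q^2)^{(n-3)/2}\,dq}{\int_0^1(1-q^2)^{(n-3)/2}\,dq}.
\end{align}
If $N\leq n-3$, then $J_1$ is at most the expectation in \eqref{eq:J} with $p$ replaced by $1$. The computation leading to \eqref{eq:logJ} gives $\log J_1\leq3/n$. An isotropic vector makes the optimal value zero, so the optimal solutions are exactly the zeros. The remaining assertions of (ii) follow from Proposition \ref{prop:generic}.

Finally, if $p\geq3$ and $N\geq n$, then parts (i) and (iii) of Proposition \ref{prop:generic} exclude zeros of every rank. The compactness of $\OB(n,p)$ gives (iii).
\end{proof}

\subsection{The instance with $N=5$, $n=10$, and $p=5$}
These are the parameters used in \cite{sakai2020}. Although $n<12p$, Proposition \ref{prop:generic} and \eqref{eq:iso} still apply. Almost surely, there is no zero of rank five, because $N(p-1)=20>18$. There is also no zero of rank four, because \eqref{eq:rank} would read $35\leq33$. On the other hand,
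\begin{align*}
J_1=\frac{\int_0^1(1-q^2)(1+q^2)^{-5/2}\,dq}{\int_0^1(1-q^2)^{7/2}\,dq}=\frac{\sqrt2/3}{35\pi/256}.
\end{align*}
Consequently, with probability at least $105\pi/(256\sqrt2)>0.91$, the optimal value is zero and every optimal solution has rank at most three. On this event, compactness shows that along any sequence $\{X_k\}\subset\OB(10,5)$ with $f_C(X_k)\to0$, the two smallest singular values of $X_k$ tend to zero.

This does not affect the convergence theorem of \cite{sakai2020} or its comparison of solvers, both of which concern stationarity. It does show that, on this event, a solver that reaches the optimal value returns a collapsed set of directions and not a joint diagonalizer of full rank.

\section{Conclusion and Future Work}\label{sec:conclude}
We showed that any $N$ real symmetric matrices have $p$ orthonormal common conjugate directions once their order is about $N(p-1)/2$, and that this cannot be improved. The threshold is exact when $N+1$ is a power of two and is correct up to $O_p(\log N)$ in general. For Gaussian data, we also identified a phase in which Problem \ref{pbl:off} has only rank deficient solutions.

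Several questions remain open. We have not estimated $\kappa_p$, and we do not know whether the logarithmic term is needed for symmetric matrices. Theorem \ref{thm:gauss} leaves a bounded number of values of $N$ undecided, and its probability bound tends to one only for $p=o(n^{1/3})$. Finally, our existence proofs give no efficient algorithm. It would be interesting to know whether Riemannian conjugate gradient methods find zeros of full rank when $n$ lies between the bounds \eqref{eq:lower} and \eqref{eq:greedy}.

\begin{thebibliography}{99}

\bibitem{absil2006}
P.-A. Absil and K.~A. Gallivan.
\newblock Joint diagonalization on the oblique manifold for independent component analysis.
\newblock In {\em Proceedings of IEEE ICASSP}, volume~5, 2006.

\bibitem{astey1980}
L.~Astey.
\newblock Geometric dimension of bundles over real projective spaces.
\newblock {\em Quarterly Journal of Mathematics}, 31:139--155, 1980.

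\bibitem{blagojevic2012}
P.~V.~M. Blagojevi\'c and R.~Karasev.
\newblock Extensions of theorems of {R}attray and {M}akeev.
\newblock {\em Topological Methods in Nonlinear Analysis}, 40:189--213, 2012.

\bibitem{cardoso1996}
J.-F. Cardoso and A.~Souloumiac.
\newblock Jacobi angles for simultaneous diagonalization.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 17:161--164, 1996.

\bibitem{davis1984}
D.~M. Davis.
\newblock A strong non-immersion theorem for real projective spaces.
\newblock {\em Annals of Mathematics}, 120:517--528, 1984.

\bibitem{davis2018}
D.~M. Davis.
\newblock Bounds for higher topological complexity of real projective space implied by {BP}.
\newblock Preprint, 2018.

\bibitem{drinfeld1974}
V.~G. Drinfeld.
\newblock Elliptic modules.
\newblock {\em Mathematics of the USSR-Sbornik}, 23:561--592, 1974.

\bibitem{eaton1989}
M.~L. Eaton.
\newblock {\em Group Invariance Applications in Statistics}.
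\newblock Institute of Mathematical Statistics, 1989.

\bibitem{good1970}
I.~J. Good.
\newblock Short proof of a conjecture by {D}yson.
\newblock {\em Journal of Mathematical Physics}, 11:1884, 1970.

\bibitem{gupta2000}
A.~K. Gupta and D.~K. Nagar.
\newblock {\em Matrix Variate Distributions}.
\newblock Chapman \& Hall/CRC, 2000.

\bibitem{he2024}
H.~He and D.~Kressner.
\newblock Randomized joint diagonalization of symmetric matrices.
\newblock arXiv:2212.07248, 2022.

\bibitem{hirsch1976}
M.~W. Hirsch.
\newblock {\em Differential Topology}.
\newblock Springer, 1976.

\bibitem{hopf1940}
H.~Hopf.
\newblock Systeme symmetrischer {B}ilinearformen und euklidische {M}odelle der projektiven {R}\"aume.
\newblock {\em Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich}, 85:165--177, 1940.

\bibitem{hkr2000}
M.~J. Hopkins, N.~J. Kuhn, and D.~C. Ravenel.
\newblock Generalized group characters and complex oriented cohomology theories.
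\newblock {\em Journal of the American Mathematical Society}, 13:553--594, 2000.

\bibitem{li2007}
X.-L. Li and X.-D. Zhang.
\newblock Nonorthogonal joint diagonalization free of degenerate solution.
\newblock {\em IEEE Transactions on Signal Processing}, 55:1803--1814, 2007.

\bibitem{rattray1954}
B.~A. Rattray.
\newblock An antipodal-point, orthogonal-point theorem.
\newblock {\em Annals of Mathematics}, 60:502--512, 1954.

\bibitem{sakai2020}
H.~Sakai and H.~Iiduka.
\newblock Hybrid {R}iemannian conjugate gradient methods with global convergence properties.
\newblock arXiv:2002.01644, 2020.

\bibitem{strickland1997}
N.~P. Strickland.
\newblock Finite subgroups of formal groups.
\newblock {\em Journal of Pure and Applied Algebra}, 121:161--208, 1997.

\bibitem{subag2023}
E.~Subag.
\newblock Concentration for the zero set of large random polynomial systems.
\newblock Preprint, 2023.

\end{thebibliography}

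\end{document}
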